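# Exact Deviation Exponents for Strongly Mixing, k-wise Independent Data, with Application to M-regression with Scale Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far almost complete convergence results for robust kernel regression under the mixing rate $\alpha(n)=O(n^{-a})$ can be improved when any $k$ observations are independent. For sums of bounded, centred, stationary variables, we find the exact worst-case polynomial exponent of deviations of order $n^s$, for all $k\ge2$, $a>0$ and $1/2<s\le1$. At $s=1$ the exponent is $\max(a,1)$ for $k=2,3$, while for $k=4,5$ and $a\ge1$ it is $(a+2+\sqrt{a^2+8})/2$.

We then consider the local M-estimator with an arbitrary scale estimator bounded away from zero and infinity, under regularity conditions and small ball probabilities of order $h^D$. For subpolynomial bandwidths, its worst-case uniform error probability has the same exponent. For $h^D\asymp n^{-b}$ with $0<b<1-2/r$ and $2r>D+1$, where $r=\lfloor k/2\rfloor$, the critical mixing exponent for the usual uniform almost complete rate is $(r+b)/(r-b)$.

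**Keywords:** Strong mixing; k-wise independence; Fuk–Nagaev inequality; Robust regression; Scale parameter; Lower bound

**MSC 2010 No.:** 60F10, 60G10, 62G08, 62G35

## 1. Introduction

Local M-estimators with an estimated scale protect a regression fit against outlying responses. Their uniform rates were obtained by Boente and Fraiman (1991) for mixing Euclidean data, and by Boente and Vahnovan (2015) for independent functional data. Mebsout, Attouch and Fetitah (2020) state uniform almost complete rates for functional data with $\alpha(n)=O(n^{-a})$, under conditions that include $a>5/2$.

Our question comes from their hypothesis (H10)(ii). It requires the probability that $X_i$ and $X_j$ both fall in a given ball to be the same for all $i\ne j$. Letting $|i-j|\to\infty$ shows that visits to the ball are then pairwise independent. Matsuoka and Torrent (2026) make a related remark about two-sided bounds on such probabilities. Thus mixing is combined with exact independence of a fixed order. We determine what this combination yields when independence of order $k$ is imposed on the whole observations.

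Each assumption is well understood separately. Let $S_n$ be a sum of $n$ bounded centred variables, and put $r=\lfloor k/2\rfloor$. Under mixing alone, $\mathbb P(|S_n|\ge cn)$ has worst-case exponent $a$ (Berbee (1987), Rio (2000), Dedecker et al. (2018)). The same exponent appears in the bounds of Lovas and Tukora (2026) for median-of-means regression. Under $k$-wise independence alone, the exponent is $r$ (Peled et al. (2011); see also Szynal (1993) on complete convergence). Together these results give the exponent $\max(a,r)$, and we know of no better one in the literature. Bradley (1989) combined pairwise independence with mixing to obtain a counterexample to the central limit theorem.

We show that $\max(a,r)$ is exact for $k=2,3$ and is never exact for $k\ge4$. The two exponents add when $a\le r-1$. Beyond that point, the exponent solves a quadratic equation. The reason is that a long run of biased observations disturbs the moments of order at most $k$, and this disturbance can be cancelled cheaply on the rare event that a shorter run occurs. The quadratic equation is the fixed point of this relation between lengths.

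Our examples use the linear programming duality of Benjamini et al. (2012) and Peled et al. (2011). Nested block constructions of stationary $k$-wise independent sequences appear in Bradley and Pruss (2009) and Bradley (2010). The main new steps are Lemmas 3.2 and 3.5.

Section 2 fixes the notation. Section 3 treats bounded sums and then the M-estimator. Section 4 gives numerical values of the exponents.

## 2. Basic definitions and notation

For a strictly stationary sequence $(Z_i)_{i\in\mathbb Z}$, let
$$\alpha(n)=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(Z_i,i\le0),\ B\in\sigma(Z_i,i\ge n)\}.$$
For $a>0$ and $k\ge2$, let $\mathcal M(a,k)$ be the class of strictly stationary sequences with $\alpha(n)=O(n^{-a})$ in which any $k$ terms are independent. Throughout, $r=\lfloor k/2\rfloor$. We write $U_n=O_{a.co}(u_n)$ if $\sum_n\mathbb P(|U_n|>Cu_n)<\infty$ for some $C$.

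Define
$$\Phi(t)=a+r+2-\frac{2(a+1)}t,\qquad \tau=\frac{a+r+2+\sqrt{(a+r-2)^2+8(r-1)}}2,$$
so that $\tau$ is the larger fixed point of $\Phi$. Put
$$\kappa(s)=\begin{cases}a+r(2s-1),&a\le r-1,\\ s\tau-1,&a>r-1.\end{cases}\tag{1}$$

The quadratic $t(t-\Phi(t))$ takes the values $(a+1)(1-r)$, $2(r-1)(r-1-a)$ and $a-r+1$ at $t=a+1$, $2r$ and $a+r+1$, respectively. Hence, when $a>r-1$,
$$\max(2r,a+1)\le\tau<a+r+1<2(a+1).\tag{2}$$
In that case the iterates of $\Phi$ started at $a+r+1$ decrease strictly to $\tau$. If also $r\ge2$, those started at $2r$ increase to $\tau$.

For the regression problem, $Z_i=(X_i,Y_i)$ takes values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Put $K_i(x)=K(d(x,X_i)/h)$, with $h=h_n\to0$. Given a scale estimator $\widehat\sigma(x)$, the estimator $\widehat\theta(x)$ is any solution $t$ of
$$\sum_{i=1}^nK_i(x)\,\psi\Big(\frac{Y_i-t}{\widehat\sigma(x)}\Big)=0.\tag{3}$$
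Probabilities of nonmeasurable events are outer probabilities.

We use five classical inequalities.

**(T1)** If $g_1,\dots,g_q$ are bounded complex functions of the observations in $q$ intervals at mutual distances at least $W$, then $|\mathbb E\prod g_i-\prod\mathbb Eg_i|\le16q\,\alpha(W)\prod\|g_i\|_\infty$ (Volkonskii and Rozanov (1959)).

**(T2)** If $V,V'$ are bounded Hilbert-valued functions of two such intervals, then $|\mathbb E\langle V,V'\rangle-\langle\mathbb EV,\mathbb EV'\rangle|\le C\alpha(W)\|V\|_\infty\|V'\|_\infty$, with $C$ absolute (Dehling and Philipp (1982)).

**(T3)** A sum $U$ of at most $W$ independent centred variables, bounded by $1$ and with variances at most $v$, satisfies $\mathbb EU^{2j}\le C_j(Wv+(Wv)^j)$ (Rosenthal (1970)). Expanding the power shows that $2j$-wise independence suffices.

**(T4)** A polynomial $f$ of degree at most $2r$ on the uniform cube $\{\pm1\}^L$ satisfies $\|f\|_2\le9^r\|f\|_1$ (a consequence of Bonami (1970)).

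**(T5)** Independent symmetric random vectors satisfy Lévy's inequality $2\mathbb P(\|\sum V_i\|\ge z)\ge\mathbb P(\max\|V_i\|\ge z)$.

## 3. Main results

The letters $c,C$ denote positive constants that may change from line to line. Fix $\mathcal S\subset\mathcal F$ and $0<\sigma_1<\sigma_2$. The regression results use the following assumptions.

**(A1)** For some $D>0$, $c\rho^D\le\mathbb P(d(X,x)<\rho)\le C\rho^D$ for all $x\in\mathcal S$ and $0<\rho\le1$. We write $\phi=h^D$.

**(A2)** $K$ is nonnegative and Lipschitz on $[0,\infty)$, vanishes on $[1,\infty)$, and $K(0)>0$.

**(A3)** $\psi$ is odd, bounded, nondecreasing, nonconstant and continuously differentiable. Both $\psi'(u)$ and $u\psi'(u)$ are bounded.

**(A4)** $|\theta(x)-\theta(x')|\le Cd(x,x')^\gamma$ for some $\gamma>0$. The error $e=Y-\theta(X)$ is conditionally symmetric given $X$. For some $z_0>0$, $\mathbb E[\psi((e+z)/\sigma)\mid X]\ge cz$ whenever $0\le z\le z_0$ and $\sigma\in[\sigma_1,\sigma_2]$.

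**(A5)** $\widehat\sigma$ takes its values in $[\sigma_1,\sigma_2]$.

Assumption (A1) is the usual situation for semi-metrics based on finitely many principal components. It implies that $\mathcal S$ is covered by $C\rho^{-D}$ balls of radius $\rho\le1$, so the Kolmogorov entropy at resolution $\log n/n$ is $O(\log n)$. Assumption (A5), which corresponds to the scale condition in Theorem 3.3 of Mebsout et al. (2020), allows a truncated local median absolute deviation.

### 3.1. Deviation exponents for bounded sums

**Theorem 3.1.**

Let $a>0$, $k\ge2$ and $1/2<s\le1$, and write $S_n=\xi_1+\dots+\xi_n$.

a) Every bounded, centred, real sequence $(\xi_i)$ in $\mathcal M(a,k)$ satisfies, for every $c>0$,
$$\mathbb P(|S_n|\ge cn^s)\le n^{-\kappa(s)+o(1)}.$$

b) For every $\delta>0$, there are a sequence of symmetric signs in $\mathcal M(a,k)$ and integers $n_j\to\infty$ such that
$$\mathbb P(|S_n|\ge n^s/16)\ge n^{-\kappa(s)-\delta}\qquad\text{for }n_j\le n\le2n_j.$$

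**Proof:**

*Proof of Part a).*

Assume $|\xi_i|\le1$ and $\mathbb E\xi_i^2\le v\le1$. In Lemmas 3.1–3.3, the constants depend on the sequence only through $a$, $r$ and a bound on $\sup_nn^a\alpha(n)$. In particular, they do not depend on $v$.

Fix $\delta>0$ and $0<\varepsilon\le\delta/2$, and suppose that
$$\lambda\ge n^\delta\sqrt{1+nv}.\tag{4}$$
Put $z=\lambda n^{-\varepsilon}$ and $q=\max(r,\lceil a/\delta\rceil)$. For $W\le n$, let
$$J(W)=\sup\mathbb P(|U_1|\ge z,\dots,|U_q|\ge z),$$
where $U_1,\dots,U_q$ range over the sums on intervals of at most $W$ sites, at mutual distances at least $W$.

**Lemma 3.1.**

We have $J(W)\le CW^{-a}$. Moreover, for $n\ge n_0$,
$$\mathbb P(|S_n|\ge\lambda)\le Cn^\varepsilon\max_{z\le W\le n}\frac nWJ(W).$$

**Proof:**

Chebyshev's inequality gives $\mathbb P(|U_i|\ge z)\le n^{-\delta}$. The first claim then follows from (T1).

Put $M=\lceil n^{\varepsilon/(2q)}\rceil$. Consider the tree of $M$-adic intervals intersected with $[1,n]$. Its depth $\ell$, the least integer with $M^\ell\ge n$, is bounded.

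Suppose that the sum on a node has modulus at least $y$, and that fewer than $2q$ of its children have sums of modulus at least $y/(2M)$. Then some child has a sum of modulus at least $y/(4q)$.

For large $n$, we have $\lambda(4q)^{-\ell}/(2M)\ge z>1$. On $\{|S_n|\ge\lambda\}$, the descent from the root therefore cannot reach a leaf. So some node has $2q$ children whose sums have modulus at least $z$, and $q$ of them occupy positions of the same parity. Their nominal length $W$ lies in $[z,n]$. There are at most $n/W$ nodes with children of this length, and at most $M^q$ choices of children. A union bound finishes the proof. ∎

**Lemma 3.2.**

Let $t\ge2$, $\omega\ge1$ and $T\le C\omega^t$. Suppose that $\mathbb E[|U|^t;|U|>\omega]\le T$ for every sum $U$ on an interval of at most $W$ sites. Then
$$J(W)\le C\log^r(2W)\,W^{-a}z^{-2r}\big\{\omega^{2r}+\omega^{2r-2}(W^aT)^{2/t}\big\}.$$

**Proof:**

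Put $H=(2\omega)^{2r}+\omega^{2r-2}(W^aT)^{2/t}$. If $z^{2r}\le H$, use $J(W)\le CW^{-a}$. Assume now that $z^{2r}>H$.

Let $\overline U_i$ be the least of the numbers $1,2,4,\dots$ that is at least $|U_i|$. Define
$$\Pi=\prod_{i\le r}U_i^2,\qquad G=\Big\{\prod_{i\le r}\overline U_i^2\le H\Big\}.$$
Let $\mathbb E^*$ denote expectation under the product of the laws of $U_1,\dots,U_r$. By $2r$-wise independence, $\mathbb E\Pi=\mathbb E^*\Pi$.

Split $G$ according to the values of the $\overline U_i$. This writes $\Pi\mathbb I_G$ as a sum of at most $C\log^r(2W)$ products $\prod g_i(U_i)$, each with $\prod\|g_i\|_\infty\le H$. Applying (T1) and subtracting, we get
$$\mathbb E[\Pi;G^c]\le\mathbb E^*[\Pi;G^c]+C\log^r(2W)HW^{-a}.$$
On $G^c$, some $|U_i|$ exceeds $\omega$. Since $\mathbb E\overline U_i^t\le C\omega^t$,
$$\mathbb E^*[\Pi;G^c]\le CH^{1-t/2}\,T\,\omega^{t(r-1)}\le CHW^{-a}.$$
Finally, the event defining $J(W)$ is contained in $G^c\cap\{\Pi\ge z^{2r}\}$. ∎

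The next lemma says that, away from the central range, mixing multiplies the Gaussian term of Rosenthal's bound by $n^{-a}$.

**Lemma 3.3.**

Let $r\ge2$ and $V(n)=nv+n^{-a}(nv)^r$. For all $\delta,\varepsilon>0$ and all $\lambda$ satisfying (4),
$$\mathbb P(|S_n|\ge\lambda)\le Cn^\varepsilon V(n)\lambda^{-2r}.$$

**Proof:**

Treating $a\le r-1$ and $a>r-1$ separately shows that
$$(n/W)V(W)\le2V(n)\qquad(W\le n).\tag{5}$$
Let $(P_g)$ be the assertion of the lemma with an extra factor $n^g$. By (T3), $(P_a)$ holds. It suffices to show that $(P_g)$ implies $(P_{g/r})$. Bounded values of $n$ are covered by (T3).

If $Wv\le1$, then (T3) gives $J(W)\le CV(W)z^{-2r}$.

If $Wv>1$, take $t=2r$ and $\omega=W^\varepsilon\sqrt{1+Wv}$ in Lemma 3.2. Summing $(P_g)$ over dyadic levels up to $W$, and using (T3), we may take $T=C\min\{W^{g+\varepsilon}V(W),\omega^{2r}\}$. With $A=W^{-a}(Wv)^r\le V(W)$, we obtain
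$$z^{2r}J(W)\le CW^{O(\varepsilon)}\big\{A+A^{1-1/r}(W^gV(W))^{1/r}\big\}\le CW^{g/r+O(\varepsilon)}V(W).$$
Since $\varepsilon$ is arbitrary, Lemma 3.1 and (5) give $(P_{g/r})$. ∎

Now take $v=1$. If $a\le r-1$, then $V(n)\le2n^{r-a}$ and Part a) follows.

Suppose $a>r-1$. Let $(A_t)$ be the assertion that, for all $\delta,\varepsilon>0$, condition (4) implies
$$\mathbb P(|S_n|\ge\lambda)\le Cn^{1+\varepsilon}\lambda^{-t}.$$
For $r=1$, Chebyshev's inequality gives $(A_2)$ and Lemma 3.1 gives $(A_{a+1})$. This suffices, since $\tau=\max(2,a+1)$.

For $r\ge2$, Lemma 3.3 gives $(A_{2r})$. Assume $(A_t)$ with $2r\le t<\tau$. Lemma 3.2 applies with $\omega=2W^{1/2+\varepsilon}$ and $T=CW^{1+\varepsilon}$. Since $t<2(a+1)$ and $\Phi(t)\ge2r$, it yields, for $z\le W\le n$,
$$\frac nWJ(W)\le Cn^{1+O(\varepsilon)}W^{2r-\Phi(t)}z^{-2r}\le Cn^{1+O(\varepsilon)}z^{-\Phi(t)}.$$
By Lemma 3.1, $(A_{\Phi(t)})$ holds. The iterates tend to $\tau$, which proves Part a).

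*Proof of Part b).*

Let $\nu_y$ be the law of independent signs with mean $y$. On $\{\pm1\}^L$, put $\Lambda_L=\frac12\int_{-1}^1\nu_y\,dy$. Under $\Lambda_L$, the number of positive signs is uniform on $\{0,\dots,L\}$.

Call a law on the cube *balanced* if it is invariant under the global change of sign and agrees with $\nu_0$ on polynomials of degree at most $2r$. A balanced law is $(2r+1)$-wise independent, because its odd moments vanish.

Let $\mathcal P_+$ be the set of polynomials of degree at most $2r$ that are nonnegative on the cube. By Farkas' lemma, a linear functional on polynomials of degree at most $2r$ that is nonnegative on $\mathcal P_+$ is represented by a nonnegative measure. If the functional is invariant under the change of sign, we can symmetrize this measure.

**Lemma 3.4.**

For $f\in\mathcal P_+$, the coefficient of $y^j$ in $\nu_y(f)$ has modulus at most $9^rL^{j/2}\nu_0(f)$. For $L^{-1/2}\le y\le1$, some balanced law dominates $c(Ly^2)^{-r}\nu_y$. Some balanced law also dominates $cL^{-r}\Lambda_L$.

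**Proof:**

The coefficient is the sum of the at most $L^j$ Fourier coefficients of degree $j$. The bound follows from the Cauchy–Schwarz inequality and (T4).

Consequently, for small $c$, the functionals $\nu_0-c(Ly^2)^{-r}(\nu_y+\nu_{-y})$ and $\nu_0-cL^{-r}\Lambda_L$ are nonnegative on $\mathcal P_+$. Represent each by a symmetric nonnegative measure, and add back the subtracted term. ∎

**Lemma 3.5.**

There is $c=c(r)>0$ with the following property. Let $Q$ be balanced on $\{\pm1\}^u$, with $Q\ge p\Lambda_u$. Let $L=Mu$, where $2r\le M\le u$ and $pu^r\sqrt M\le c$. Then some balanced law $Q'$ on $\{\pm1\}^L$ satisfies
$$\|Q'-Q^{\otimes M}\|_{TV}\le Mp,\qquad Q'\ge c\,pM^{-1}L^{1-r}\Lambda_L.$$

**Proof:**

Divide the coordinates into $M$ consecutive blocks of size $u$. For $f\in\mathcal P_+$, $f\ne0$, let $F(x,y)$ be the expectation of $f$ under the following experiment. A block is chosen uniformly, and then all signs are drawn independently, with mean $x$ in that block and mean $y$ elsewhere. Write
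$$F(x,y)=\sum_{i+j\le2r}c_{ij}x^iy^j,$$
and normalize $f$ so that $\frac12\int_{-1}^1F(x,0)\,dx=1$.

*Step 1: $\Lambda_L(f)\le CM^2L^{r-1}$.*

The polynomial $F(\cdot,0)$ is nonnegative and has bounded degree, so it is at most $C$ on $[-1,1]$. Apply Lemma 3.4 to the coordinates outside the chosen block. The coefficient of $y^j$ in $F(x,y)$ is then $O(L^{j/2})$, uniformly in $x\in[-1,1]$. Hence
$$|c_{ij}|\le CL^{j/2}.\tag{6}$$
All coefficients are therefore $O(L^{r-1})$, except possibly $A=c_{0,2r}$, $B=c_{1,2r-1}$ and $E=c_{0,2r-1}$.

A multilinear monomial of degree $l$ has on average $l/M$ of its variables in the chosen block. By linearity,
$$\sum_i(Mi-l)\,c_{i,l-i}=0\qquad\text{for each }l\le2r.$$
The cases $l=2r-1$ and $l=2r$ give
$$E=O(ML^{r-1}),\qquad \frac AM=\beta B+O(L^{r-1}),\qquad\text{where }\beta=\frac{M-2r}{2rM}\in[0,\tfrac12].$$
Since $M\le\sqrt L$, (6) also gives
$$0\le M^{2r-1}F(\pm1,1/M)=\frac AM\pm B+E+O(ML^{r-1})=(\beta\pm1)B+O(ML^{r-1}).$$
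The two signs together show that $B=O(ML^{r-1})$, and so $A=O(M^2L^{r-1})$. As $\nu_y(f)=F(y,y)$, Step 1 follows.

*Step 2: a rare part of $Q^{\otimes M}$ controls $f$.*

Generate $Q^{\otimes M}$ by marking each block independently with probability $p$. Marked blocks have law $\Lambda_u$, and the others have law $(Q-p\Lambda_u)/(1-p)$. Let $I_i$ indicate that block $i$ is marked. Let $P_1\le Q^{\otimes M}$ be the part of the law on which some block is marked. Its mass is at most $Mp$, and
$$P_1(f)\ge\sum_i\mathbb E\Big[fI_i\Big(1-\sum_{j\ne i}I_j\Big)\Big].$$

Let $g_i$ be $f$ integrated over block $i$ against $\Lambda_u$. Let $g_{ij}$ be the conditional expectation of $g_i$ given block $j$, under $\nu_0$. Because $Q$ is balanced,
$$\mathbb E[fI_i]=p\,\nu_0(g_i),\qquad\mathbb E[fI_iI_j]=p^2\Lambda_u(g_{ij}).$$
Each function $g_{ij}-\nu_0(g_i)$ has supremum norm at most $Cu^r$ times its $L^2(\nu_0)$ norm. For fixed $i$, these functions are orthogonal projections of $g_i$ onto mutually orthogonal subspaces. Thus (T4) gives
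$$\sum_{j\ne i}\Lambda_u(g_{ij})\le(M+Cu^r\sqrt M)\,\nu_0(g_i)\le\frac{\nu_0(g_i)}{2p}.$$
Our normalization means that $\sum_i\nu_0(g_i)=M$. Therefore $P_1(f)\ge Mp/2$.

*Step 3: conclusion.*

With $p'=cpM^{-1}L^{1-r}$, Steps 1 and 2 show that $P_1-p'\Lambda_L$ is nonnegative on $\mathcal P_+$. Represent it by a symmetric nonnegative measure $P_2$. Then
$$Q'=Q^{\otimes M}-P_1+p'\Lambda_L+P_2$$
has the required properties. ∎

We now turn such block laws into one stationary sequence. The auxiliary coordinate in the next lemma is needed only in Section 3.3.

**Lemma 3.6.**

Let $\mathcal E=\mathcal X\times\{\pm1\}$, with $\mathcal X$ Polish, and let $a'>a$. Let $L_0=1$ and $L_j=M_jL_{j-1}$, with integers $M_j\ge10^44^j$. Let $Q_j$ be $k$-wise independent laws on $\mathcal E^{L_j}$, with one-dimensional marginals $Q_0$, invariant under the global change of sign. Assume that
$$\|Q_j-Q_{j-1}^{\otimes M_j}\|_{TV}\le CL_j^{-a'}.$$
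Then there is $(Z_i)\in\mathcal M(a,k)$, with marginal $Q_0$, such that
$$\mathbb P\Big(\Big\|\sum_{i\le n}g(Z_i)\Big\|\ge z\Big)\ge c\min\Big\{1,\frac n{L_j}\,Q_j\Big(\Big\|\sum_{i\le L_j}g(\zeta_i)\Big\|\ge z\Big)\Big\}-CL_{j+1}^{-a'}.\tag{7}$$
This holds for $4L_j\le n\le L_{j+1}$, $z>0$, and every measurable map $g$ into a finite-dimensional normed space that is odd in the sign. Here $\zeta_i$ denotes the $i$-th coordinate on $\mathcal E^{L_j}$. If the $\mathcal X$-coordinates are independent under every $Q_j$, they are independent in $(Z_i)$.

**Proof:**

*Blocks.* Put $\delta_j=2^{-j}/100$ and $R_j=L_j/\delta_j^2$. The blocks of level $0$ are the single sites. At level $j$, place a cut immediately before each site, independently with probability $\delta_j/L_j$. In each resulting segment of length at most $R_j$, list the blocks of level $j-1$ that it wholly contains. Group them from the left, $M_j$ at a time. The complete groups are the blocks of level $j$. They have $L_j$ sites each, and their convex hulls are disjoint.

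A site covered at level $j-1$ can fail to be covered at level $j$ in three ways.

- Its segment is too long. By Markov's inequality, this has probability at most $2\delta_j$.
- Its block is cut. This has probability at most $2\delta_j$, since $R_{j-1}\le L_j$.
- Its block is left over. Fewer than $L_j$ sites are left over per segment, so by stationarity this has probability at most $\delta_j$.

Hence each site is covered at level $j$ with probability at least $0.95$. With probability at least $4/5$, at least $3n/4$ sites of $[1,n]$ are covered. At most two blocks cross the ends of $[1,n]$. If $n\ge4L_j$, this interval then contains at least $n/(4L_j)$ whole blocks of level $j$.

*Values.* Let $Z^{(0)}$ be i.i.d. with law $Q_0$. Obtain $Z^{(j)}$ from $Z^{(j-1)}$ by applying, in each block of level $j$, a maximal coupling from $Q_{j-1}^{\otimes M_j}$ to $Q_j$. The coupling uses a fresh uniform variable attached to the first site of the block.

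Given all the cuts, $Z^{(j)}$ is independent across the maximal blocks of level at most $j$, with law $Q_l$ on those of level $l$. A block of level $j$ is altered with conditional probability at most $CL_j^{-a'}$. Each coordinate therefore stabilizes almost surely. The limit $Z$ is stationary and has the stated independence properties.

*Mixing.* The sequence $Z$ is a function of i.i.d. inputs indexed by the sites. Resample the inputs to the right of $m=\lfloor n/2\rfloor$, and call the result $Z'$. Put $\rho_j=R_1+\dots+R_j$. Since $L_j\ge2^{j^2}$, we have $\rho_j=L_j^{1+o(1)}$. By induction, the blocks and values of level $j$ agree in the two constructions at all sites $i\le m-\rho_j$.

It follows, again by induction, that $Z$ and $Z'$ agree on $(-\infty,0]$ unless the following happens: for some $j$ with $\rho_j>m$, one of the constructions alters a block of level $j$ that meets $[-\rho_j,0]$. This has probability at most
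$$C\sum_{j:\,\rho_j>m}(\rho_j/L_j+3)L_j^{-a'}=O(n^{-a}).$$
Independently resampling the inputs at sites $i\le m$ gives in the same way a copy $Z''$ that agrees with $Z$ on $[n,\infty)$, outside an event of probability $O(n^{-a})$. The sequences $Z'$ and $Z''$ are independent. Thus $\alpha(n)=O(n^{-a})$.

*Deviation bound.* For $l>j$, at most two blocks of level $l$ meet $[1,n]$. So $Z=Z^{(j)}$ on $[1,n]$ outside an event of probability $CL_{j+1}^{-a'}$. Given the cuts, apply (T5) to the independent symmetric block sums of $g(Z_i^{(j)})$, $1\le i\le n$. This gives (7). ∎

We finish the proof of Part b), taking $\mathcal X$ to be a point. For a balanced law $Q^\sharp$ on $L_j$ coordinates, we may always define the next level by
$$Q_j=(1-L_j^{-a'})\,Q_{j-1}^{\otimes M_j}+L_j^{-a'}Q^\sharp.\tag{8}$$

*Case $a\le r-1$.* Use (8) at every level, with $Q^\sharp$ given by Lemma 3.4 for $y=L_j^{s-1}$. Under $\nu_y$, the block sum exceeds $L_j^s/2$ with probability tending to one. Let $L_j$ grow fast enough that the last term of (7) is negligible. For $4L_j\le n\le8L_j$, we obtain
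$$\mathbb P(|S_n|\ge n^s/16)\ge cn^{-a'-r(2s-1)}.$$
It remains to choose $a'$ close to $a$.

*Case $a>r-1$.* We may assume $a\ge1$, because $\kappa$ does not depend on $a\le1$ when $r=1$. Take $a'>a$ close to $a$. Let $t_0=a'+r+1>t_1>\dots>t_I$ be iterates of $\Phi$, computed with $a'$ in place of $a$. Choose $a'$ and $I$ so that $t_I<\tau+\delta$. By (2),
$$\max(2r,a'+1)<t_i<2(a'+1).$$

Start from a very large length $u$. Formula (8) and Lemma 3.4 give a level whose law dominates $cu^{1-t_0}\Lambda_u$.

Suppose that a level of length $u$ dominates $p\Lambda_u$, with $p=cu^{1-t_i}$. Take $M=\lfloor u^{t_i/(a'+1)-1}\rfloor$. For large $u$, we have $2r\le M\le u$. Moreover, $pu^r\sqrt M\to0$: its exponent in $u$ is at most $r+3/2-t_i<0$ when $r\ge2$, and at most $3/2-3t_i/4<0$ when $r=1$. Lemma 3.5 therefore supplies a next level, of length $L=Mu\asymp u^{t_i/(a'+1)}$. Its total variation cost is at most $Mp\le CL^{-a'}$, and its law dominates
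$$cu^{2-t_i}L^{-r}\Lambda_L\ge c'L^{1-t_{i+1}}\Lambda_L.$$

After $I$ steps, we reach a length $L$ whose law dominates $cL^{1-t_I}\Lambda_L$. We then start again with (8), at a length so large that the last term of (7) is negligible and the growth condition of Lemma 3.6 holds during the next $I+1$ levels. We repeat this indefinitely, with the same constants in each round.

At the end of a round, put $n'=\lceil4L^{1/s}\rceil$. For $n'\le n\le2n'$, we have $n^s/16\le3L/4$. Under $\Lambda_L$, the sum exceeds $3L/4$ with probability bounded below. Hence (7) gives
$$\mathbb P(|S_n|\ge n^s/16)\ge cnL^{-t_I}\ge c'n^{1-st_I}.$$
This completes the proof of Theorem 3.1. ∎

**Corollary 3.1.**

The relation $S_n/n=O_{a.co}(n^{-1/2+\varepsilon})$ holds for all $\varepsilon>0$ and all bounded centred sequences in $\mathcal M(a,k)$ if and only if $a\ge3$ when $k\in\{2,3\}$, and if and only if $a\ge1$ when $k\ge4$.

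**Proof:**

Since $\kappa$ is continuous and strictly increasing, Theorem 3.1 shows that the property is equivalent to $\kappa(1/2)\ge1$. Now use (1) and (2). ∎

### 3.2. Uniform convergence results

**Theorem 3.2.**

Let $a>0$ and $k\ge2$, and let $h\to0$ with $h=n^{-o(1)}$. Assume (A2) and (A3).

a) If $(X_i,Y_i)\in\mathcal M(a,k)$ and (A1), (A4), (A5) hold, then for every $\varepsilon>0$,
$$\mathbb P\Big(\sup_{x\in\mathcal S}|\widehat\theta(x)-\theta(x)|>\varepsilon\Big)\le n^{-\kappa(1)+o(1)}.$$

b) Let $D$ be a positive integer, $\mathcal S=[0,1]^D$ and $\delta>0$. There is a sequence in $\mathcal M(a,k)$, with i.i.d. uniform covariates, $\theta=0$ and standard normal errors, that has the following property. For some $\varepsilon>0$ and every $\widehat\sigma$ satisfying (A5), the probability in a) is at least $n^{-\kappa(1)-\delta}$ for infinitely many $n$.

**Proof:**

*Proof of Part a).*

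For $0<z\le z_0$, let $\mathcal G_z$ consist of the functions
$$f(X,Y)=K(d(x,X)/h)\,\psi((e\pm z)/\sigma),\qquad x\in\mathcal S,\quad\sigma\in[\sigma_1,\sigma_2].$$
Write $S_I(f)=\sum_{i\in I}(f(Z_i)-\mathbb Ef(Z_i))$.

By (A1), (A2) and (A4), the mean of $f$ is at least $cz\phi$ for the plus sign and at most $-cz\phi$ for the minus sign. If every centred sum is smaller than $czn\phi$ in modulus, monotonicity of $\psi$ makes the left side of (3) positive at $\theta(x)-z-Ch^\gamma$ and negative at $\theta(x)+z+Ch^\gamma$. Thus
$$\sup_{f\in\mathcal G_z}|S_{[1,n]}(f)|<czn\phi\quad\Longrightarrow\quad\sup_{\mathcal S}|\widehat\theta-\theta|\le z+Ch^\gamma.\tag{9}$$

Give the parameters the semi-metric $d(x,x')/h+|\sigma-\sigma'|$. For $\rho\le1$, they have a $\rho$-net of size at most
$$C\phi^{-1}\rho^{-D-1}.\tag{10}$$
For a fixed sign, functions with parameters at distance $\rho$ differ by at most $C\rho$. Their difference vanishes outside a set of probability $C\phi$.

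Take $z=\min(z_0,\varepsilon/2)$, and let $\rho$ be a small multiple of $\phi$. The net has $n^{o(1)}$ points, and the threshold in (9) is $n^{1-o(1)}$. The constants in the proof of Theorem 3.1 a) are uniform over $\mathcal G_z$. A union bound, with $s$ arbitrarily close to $1$, proves the claim.

*Proof of Part b).*

The following lemma shows that no choice of scale removes a deviation of the signs.

**Lemma 3.7.**

Let $(X_i,\xi_i)\in\mathcal M(a,k)$, where the $X_i$ are i.i.d. uniform on $[0,1]^D$ and each $\xi_i$ is a symmetric sign independent of $X_i$. Put $Y_i=\xi_i|G_i|$, where $(G_i)$ is an independent i.i.d. standard normal sequence. Then $(X_i,Y_i)\in\mathcal M(a,k)$, and (A1), (A4) hold with $\theta=0$.

If $\lambda_n/\sqrt{n\phi}\to\infty$ and $\mathcal S_n\subset[0,1]^D$ has at most $n$ points, then for large $n$ and every $\widehat\sigma$ satisfying (A5),
$$\mathbb P\Big(\sup|\widehat\theta|\ge\frac{c\lambda_n}{n\phi}\Big)\ge\frac12\,\mathbb P\Big(\max_{x\in\mathcal S_n}\Big|\sum_{i\le n}K_i(x)\xi_i\Big|\ge\lambda_n\Big)-ne^{-cn\phi}.$$

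**Proof:**

Adjoining an independent i.i.d. sequence preserves membership of $\mathcal M(a,k)$. Assumption (A1) is clear. Assumption (A4) holds because $\psi'$ is positive on an interval and the normal density is positive.

By Chernoff's bound, $\sum_iK_i(x)\le Cn\phi$ for all $x\in\mathcal S_n$, outside an event of probability $ne^{-cn\phi}$. Condition on covariates and signs for which this holds and for which $|\sum K_i(x)\xi_i|\ge\lambda_n$ at some $x\in\mathcal S_n$. Put $\mu(\sigma)=\mathbb E\psi(|G_1|/\sigma)\ge\mu(\sigma_2)>0$, and write
$$\sum_iK_i(x)\psi(Y_i/\sigma)=\mu(\sigma)\sum_iK_i(x)\xi_i+\Delta(\sigma).$$
Conditionally, $\Delta(\sigma)$ and $\Delta'(\sigma)$ are centred with variances $O(n\phi)$. Integrating in $\sigma$ gives $\mathbb E\sup_\sigma|\Delta(\sigma)|\le C\sqrt{n\phi}$.

With conditional probability at least $1/2$, the left side therefore has modulus at least $c\lambda_n$ for all $\sigma\in[\sigma_1,\sigma_2]$. At $\sigma=\widehat\sigma(x)$, equation (3) and the bound on $\psi'$ show that this modulus is at most $Cn\phi|\widehat\theta(x)|$. ∎

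Take the signs of Theorem 3.1 b), with $s=1$ and $\delta/2$, and take covariates independent of them. Fix $x$. Given the signs, $\sum K_i(x)\xi_i$ has mean $S_n\mathbb EK_1(x)$ and variance $O(n\phi)$. On $\{|S_n|\ge n/16\}$, its modulus is therefore at least $cn\phi$ with conditional probability tending to one. Lemma 3.7 with $\lambda_n=cn\phi$ proves Part b). ∎

### 3.3. Uniform convergence rates

For polynomial bandwidths, the supremum runs over polynomially many disjoint balls. This raises the critical exponent above the value $1$ of Corollary 3.1.

**Theorem 3.3.**

Assume (A2) and (A3). Let $\phi=h^D\asymp n^{-b}$, where $0<b<1-2/r$ and $2r>D+1$, and put
$$a^*=\frac{r+b}{r-b}.$$

a) If $a>a^*$, $(X_i,Y_i)\in\mathcal M(a,k)$ and (A1), (A4), (A5) hold, then
$$\sup_{x\in\mathcal S}|\widehat\theta(x)-\theta(x)|=O_{a.co}\Big(h^\gamma+\sqrt{\frac{\log n}{n\phi}}\Big).\tag{11}$$

b) Let $a<a^*$, let $D$ be a positive integer, and let $\mathcal S=[0,1]^D$. There are $\eta>0$ and a sequence in $\mathcal M(a,k)$, with i.i.d. uniform covariates, $\theta=0$ and standard normal errors, such that for every $\widehat\sigma$ satisfying (A5),
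$$\sum_n\mathbb P\Big(\sup_{x\in\mathcal S}|\widehat\theta(x)-\theta(x)|>\frac{n^{\eta/2}}{\sqrt{n\phi}}\Big)=\infty.$$
In particular, (11) fails for every $\gamma$ for which its first term does not dominate its second.

**Proof:**

*Proof of Part a).*

We need a lemma that avoids multiplying the mixing error by the size of a net.

**Lemma 3.8.**

Given $B,\eta_0,\varepsilon>0$, there are $q$ and $C$ with the following property. Let $A_1,\dots,A_q$ be random subsets of a set with at most $n^B$ elements. Suppose that they are determined by successive intervals of observations at mutual distances at least $W$, where $W\le n$, and that $\mathbb P(f\in A_i)\le n^{-\eta_0}$ for all $f,i$. Then
$$\mathbb P(A_1\cap\dots\cap A_q\ne\emptyset)\le Cn^\varepsilon W^{-a}.$$

**Proof:**

First intersect the sets in consecutive groups of $\lceil a/\eta_0\rceil$. By (T1), each resulting set contains any given element with probability at most $CW^{-a}$.

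For two separated sets $A,A'$ with this property, apply (T2) to their indicator vectors, multiplied by $\mathbb I_{\{|A|\le N\}}$ and $\mathbb I_{\{|A'|\le N\}}$ respectively. This gives
$$\mathbb E\big[|A\cap A'|;\ |A|\le N,\ |A'|\le N\big]\le CNW^{-a}.$$
So, outside an event of probability $Cn^\varepsilon W^{-a}$, intersecting two neighbouring sets lowers a size bound $N$ to $Nn^{-\varepsilon}$. Start with $N=n^B$, and intersect in pairs for $\lfloor B/\varepsilon\rfloor+1$ rounds. The final size is less than one. ∎

Put $m=n\phi$ and $\mathcal G=\mathcal G_z$. By (9), it suffices to prove, with bounds uniform in $z\le z_0$, that
$$\sup_{f\in\mathcal G}|S_{[1,n]}(f)|=O_{a.co}\big(\sqrt{m\log n}\big).\tag{12}$$
Since $a>a^*$, we can choose $w$ with $2/(a+1)<w<1-b/r$.

*Step 1: short intervals.*

Partition $[1,n]$ into intervals of length $W\asymp n^w$, the last possibly shorter. Put $\lambda=n^{-\eta}\sqrt m$, with $\eta>0$ small. Chain along the $2^{-l}$-nets (10), allowing a deviation $\lambda/(2(l+1)^2)$ at level $l\ge0$.

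After centring and division by $C2^{-l}$, the links are bounded by $1$ and have variance $O(\phi)$. For small $\eta$, the ratio $\lambda/\sqrt{1+W\phi}$ grows as a power of $n$, so Lemma 3.3 applies. The probability that $\sup_{\mathcal G}|S_I|>\lambda$ on some interval $I$ of the partition is at most
$$Cn^\varepsilon\frac nW\phi^{-1}\big(W\phi+W^{-a}(W\phi)^r\big)\lambda^{-2r}\sum_{l\ge0}(l+1)^{4r}2^{l(D+1-2r)}.$$
The series converges because $2r>D+1$. The bound is therefore at most
$$Cn^{\varepsilon+2r\eta}\big(n^{1-r(1-b)}+n^{1-w(a+1)}\,n^{b-r(1-w)}\big),$$
which is summable in $n$ for small $\varepsilon$ and $\eta$. Fix such an $\eta$.

*Step 2: a weak bound for a single function.*

For $\ell\le n$, put $u(\ell)=C_0(\ell/n)^{1/4}\sqrt{m\log n}$. We claim that there are $C_0,\eta_0>0$ such that, for large $n$, all $f\in\mathcal G$ and all intervals with $|I|\le\ell$,
$$\mathbb P(|S_I(f)|>u(\ell))\le n^{-\eta_0}.\tag{13}$$
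Let $\eta_1=(1-b)/4$. For $\ell\le n^{1-\eta_1}$, this follows from Chebyshev's inequality.

For larger $\ell$, put $p=\lceil n^{\eta_1}\rceil$, and cut $I$ into at most $2p$ pieces of length $\ell'=\lceil\ell/(2p)\rceil$. Let $\Sigma$ be the sum over the pieces of one parity, and let $\Sigma^*$ be its version with independent pieces. By (T1), their characteristic functions differ by at most $16p\alpha(\ell')$. The trapezoid equal to $1$ on $[-y,y]$ and to $0$ outside $[-2y,2y]$ is the Fourier transform of a measure of total variation at most $3$. Hence
$$\mathbb P(|\Sigma|\ge2y)\le\mathbb P(|\Sigma^*|>y)+48p\,\alpha(\ell').$$
The last term is $O(n^{3\eta_1-1})$, because $a>1$.

Truncate the independent pieces at $\sqrt{\ell\phi/\log n}$. By (T3) with $j=2$, some piece changes with probability at most $C(\log n)^2(1/(\ell\phi)+1/p)$. The total mean changes by at most $C\sqrt{\ell\phi\log n}$. Since $u(\ell)\ge C_0\sqrt{\ell\phi\log n}$, Bernstein's inequality with $y=u(\ell)/4$ and $C_0$ large proves (13).

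*Step 3: assembling the intervals.*

Replace $\mathcal G$ by a $1/n$-net. This changes the supremum in (12) by $O(1)$, and the net has at most $n^{D+2}$ elements for large $n$. Choose $0<\varepsilon<w(a+1)-2$, and take $q$ from Lemma 3.8. Fix an integer $M\ge(4q)^4$ with $2q\le M^\eta$.

Consider the tree of $M$-adic intervals intersected with $[1,n]$, stopped at the largest power $W$ of $M$ not exceeding $n^w$. Call a non-root node $I$ of nominal length $\ell$ *bad for $f$* if $|S_I(f)|>u(\ell)$. Among any $2q$ children of a node, $q$ have the same parity. By (13) and Lemma 3.8, the probability that some node has $2q$ children bad for a common $f$ is at most
$$Cn^\varepsilon\sum_{\ell=W,MW,\dots}\frac n\ell\,\ell^{-a}\le Cn^{1+\varepsilon-w(a+1)}.$$
This is summable.

Work outside this event and the event of Step 1, and fix $f$. Split the root, and keep splitting the bad nodes. At depth $j\ge1$, this produces at most $M(2q)^{j-1}$ nodes that are not bad. Each contributes at most $C_0M^{-(j-1)/4}\sqrt{m\log n}$, so their total is $O(\sqrt{m\log n})$. At most $Cn^\eta$ bad leaves remain, and each contributes at most $n^{-\eta}\sqrt m$. This proves (12).

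*Proof of Part b).*

Choose $a'>a$ and $\eta>0$ such that $w=1-b/r+2\eta$ satisfies $w<1$ and $w(a'+1)<2$. For rapidly increasing lengths $L_j$, put
$$n_j=\lceil L_j^{1/w}\rceil,\qquad\phi_j=n_j^{-b},\qquad\lambda=n_j^\eta\sqrt{n_j\phi_j},\qquad y=\frac\lambda{L_j\phi_j}.$$
Since $b<1-2/r<r/(r+2)$, we have $y\to0$. Also,
$$L_j\phi_jy^2\asymp n_j^{b/r}.$$

Choose $N\asymp1/\phi_j$ points $x_l\in[0,1]^D$ such that the balls $B(x_l,h_n)$ are disjoint for every $n\in[n_j,2n_j]$. Choose smaller concentric balls $C_l$, of probability of order $\phi_j$, on which $K(d(x_l,\cdot)/h_n)\ge K(0)/2$ for all these $n$.

Define a law $Q^\sharp$ as follows. Draw $L_j$ independent uniform covariates. If $C_l$ contains $\ell\ge y^{-2}$ of them, give their signs a balanced law dominating $c(\ell y^2)^{-r}\nu_y$, as in Lemma 3.4. Do this independently for different $l$, and give all other points independent symmetric signs. Conditionally on the covariates, the signs are balanced. The pairs are therefore $k$-wise independent. Define $Q_j$ by (8), and apply Lemma 3.6.

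Fix $n\in[n_j,2n_j]$. With probability tending to one, all the balls $C_l$ and $B(x_l,h_n)$ contain of order $L_j\phi_j$ of the $L_j$ covariates. Condition on such covariates. If the signs in $C_l$ had law $\nu_y$, the sum $\sum_{i\le L_j}K_i(x_l)\xi_i$ would have mean at least $c\lambda$ and variance $O(L_j\phi_j)=o(\lambda^2)$. Under $Q^\sharp$, this sum therefore exceeds $c'\lambda$ with conditional probability at least
$$c(L_j\phi_jy^2)^{-r}\asymp1/N.$$
These $N$ events are conditionally independent. So at least one occurs with probability bounded away from zero.

Apply (7) to $g(X,\xi)=(\xi K(d(x_l,X)/h_n))_{l\le N}$, with the maximum norm. If $L_{j+1}$ is large enough, then
$$\mathbb P\Big(\max_l\Big|\sum_{i\le n}K_i(x_l)\xi_i\Big|\ge c'\lambda\Big)\ge c\min\{1,nL_j^{-1-a'}\}\ge\frac cn.$$
By Lemma 3.7, $\sup|\widehat\theta|\ge cn^\eta/\sqrt{n\phi}$ with probability at least $c/n$ throughout $[n_j,2n_j]$. Each such range contributes at least a positive constant to the series, which therefore diverges. ∎

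## 4. Examples

The table gives the exponent $\kappa(1)$ of Theorems 3.1 and 3.2. In parentheses is the value $\max(a,r)$, obtained by using the two assumptions separately.

| | $a=1$ | $a=2$ | $a=3$ |
|---|---|---|---|
| $k=2,3$ | $1\ (1)$ | $2\ (2)$ | $3\ (3)$ |
| $k=4,5$ | $3\ (2)$ | $2+\sqrt3\ (2)$ | $(5+\sqrt{17})/2\ (3)$ |
| $k=6,7$ | $4\ (3)$ | $5\ (3)$ | $3+2\sqrt2\ (3)$ |

For $a\ge1$, the first row shows that pairwise or triplewise independence gains no power of $n$ over the Fuk–Nagaev inequality. The regression examples have independent covariates and a bounded score, so they satisfy hypothesis (H10)(ii) of Mebsout et al. (2020).

For $D=1$ and $h\asymp n^{-1/5}$, Theorem 3.3 gives the critical exponent $8/7$ when $k=6$, and $21/19$ when $k=8$. As $k$ grows, $a^*$ decreases to $1$ without reaching it.

## 5. Conclusion

For bounded sums, we have determined the joint effect of polynomial strong mixing and $k$-wise independence, up to factors $n^{o(1)}$. The two assumptions begin to reinforce each other at $k=4$. Under (A1)–(A5), and for the bandwidths of Theorems 3.2 and 3.3, this gives matching upper and lower bounds for the local M-estimator. The lower bounds hold for every scale estimator with values in $[\sigma_1,\sigma_2]$.

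Our upper bounds assume $k$-wise independence of the pairs $(X_i,Y_i)$, which is stronger than the condition on covariates that suggested the problem. For polynomial bandwidths, we have not settled the boundary case $a=a^*$, the range $b\ge1-2/r$ (which includes all $k\le5$), or the dimensions $D\ge2r-1$.
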